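\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\OPT}{\mathrm{OPT}_N}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\mathcal{C}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title[Fitting point clouds to log-concave measures]{Fitting point clouds to log-concave measures: dimension-free guarantees for local minima and stochastic gradient descent}
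\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider fitting $N$ equally weighted points to a probability measure by minimizing the squared Wasserstein-2 distance. This nonconvex problem is also known as balanced $k$-means or uniform quantization. We prove two results that hold with universal constants for every log-concave density, every dimension and every $N$. First, every second-order stationary point has cost within a constant factor of the global minimum. Second, single-sample stochastic gradient descent, with exact assignments and no added noise, satisfies a Polyak--\L{}ojasiewicz inequality whose error term is a constant multiple of the global minimum. From any initial cloud it reaches a constant-factor approximation in $O(N\log r)$ steps, where $r$ is the initial approximation ratio. No assumption is made on smoothness, conditioning or support. Both results extend to densities within a factor $\beta$ of a log-concave function, with a ratio polynomial in $\beta$, and we show that polynomial dependence is necessary. The proofs compare the current cells with the optimal ones through an explicit transport, and use the slicing theorem to remove the dimension.
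\end{abstract}

\maketitle

\section{Introduction}

Many learning tasks replace a probability measure by finitely many points of equal weight. Examples include clustering with equal cluster sizes, self-labelling \cite{ARV}, and training a generator on a finite set of latent codes. When the error is measured by optimal transport, the points are usually found by local descent on a nonconvex loss. It is then natural to ask how good the result is.

Let $\rho$ be a probability density on $\R^d$ with finite second moment. For a cloud $Y=(y_1,\dots,y_N)$, set
\[
F(Y):=\W_2^2\Big(\rho,\frac1N\sum_{i=1}^N\delta_{y_i}\Big),\qquad \OPT:=\min_Y F(Y).
\]
Even for the uniform density on a square, $F$ has critical points at which $F(Y)/\OPT$ is of order $N$. Local methods nevertheless work well in experiments. M\'erigot, Santambrogio and Sarrazin \cite{MSS} partly explained this by a Polyak--\L{}ojasiewicz inequality for well-separated clouds. Its error term is at best of order $N^{-1/d}$, whereas $\OPT=O(N^{-2/d})$ for compactly supported $\rho$ and $d\geq3$. They left this mismatch open \cite[Section 5]{MSS}.

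Even a bound $C_{\rho,d}N^{-2/d}$ would say little in high dimension, or for an anisotropic target, where $\OPT$ passes through several regimes as $N$ grows. We therefore ask for a comparison with $\OPT$ itself.

\begin{question}\label{Q:Landscape}
Does every local minimizer satisfy $F(Y)\leq C\,\OPT$, with one constant $C$ for all $N$, all $d$, and all $\rho$ in a broad class?
\end{question}

\begin{question}\label{Q:Dynamics}
Does a simple gradient method satisfy a Polyak--\L{}ojasiewicz inequality with error term $C\,\OPT$ at every cloud? Can its rate be independent of $d$ and $\rho$?
\end{question}

We answer both questions affirmatively for log-concave densities and their bounded perturbations.

\subsection{Local minima}

\begin{theorem}[Informal statement of Theorem \ref{THM:Stable}]
There is a universal constant $C$ such that, for every log-concave density $\rho$ on $\R^d$ and every $N$, every second-order stationary point of $F$ satisfies $F(Y)\leq C\,\OPT$.
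\end{theorem}

Only perturbations of one point at a time are needed. The theorem covers all Gaussians and the uniform measures on all convex bodies, however thin. For densities within a factor $\beta$ of a log-concave function, the ratio is polynomial in $\beta$, and it can be as large as $\sqrt\beta/60$ (Proposition \ref{PROP:Comb}).

\subsection{Stochastic gradient descent}

The optimal transport from $\rho$ to the cloud divides $\R^d$ into cells $P_1,\dots,P_N$ of mass $1/N$. One step of stochastic gradient descent (SGD) is
\begin{equation}\label{EQN:SGD}
\text{draw }X\sim\rho,\quad\text{find }i\text{ with }X\in P_i,\quad\text{replace }y_i\text{ by }y_i+\eta(X-y_i).
\end{equation}
Call the new cloud $Y^+$. For distinct points, $\E[Y^+-Y]=-\frac\eta2\nabla F(Y)$. This is MacQueen's online update \cite{MacQueen}, with a fixed step size and balanced cells.

\begin{theorem}[Informal statement of Theorem \ref{THM:SGD} and Corollary \ref{COR:Rate}]
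There are universal constants $c,C>0$ such that, for every log-concave density $\rho$, every cloud $Y$ and every $\eta\in(0,c]$,
\[
F(Y)-C\,\OPT\leq\frac{N}{\eta^2}\big(F(Y)-\E F(Y^+)\big).
\]
Hence the iterates satisfy $\E F(Y_t)\leq e^{-\eta^2t/N}F(Y_0)+C\,\OPT$.
\end{theorem}

The expected decrease on the right replaces the squared gradient norm. Some such replacement is unavoidable if the inequality is to hold at bad critical points.

The argument runs as follows. Suppose that a cell is much larger than the optimal cells it meets. When its point moves, we let the point claim extra mass in the direction of motion and release the same amount elsewhere in the cell. The imbalance is removed by a flow that spreads mass over the optimal cells, carries it at low density, and gathers it again. Low density allows the flow to be cut into many short steps, which makes it cheap. In high dimension the gain from moving a point is smaller, but the spreading lowers the density exponentially, and the two effects cancel.

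\subsection{Prior Work}

The closest work is \cite{MSS}. For a density on a compact convex set and a cloud whose points are at least $\ell$ apart, it gives a Polyak--\L{}ojasiewicz inequality with error $O(\ell^{1-d}/N)$. One Lloyd step then has cost $O(N^{-1/d})$ from a grid and $O(N^{-1/(2d-1)})$ from a random cloud. The constants depend on the dimension and the domain. Those results need no shape constraint on $\rho$. Ours do, but they need neither separation nor bounded support, and they compare directly with the optimum.

Portales, Cazelles and Pauwels \cite{PCP} prove that Lloyd's iterates converge to a critical point for compactly supported subanalytic densities, without bounding its cost. Independent samples from $\rho$ attain the order $N^{-2/d}$ in sufficiently high fixed dimension under moment assumptions \cite{FG}. They are not constant-factor approximations in general: they lose a factor of order $N$ on an interval and $\log N$ on a square \cite{AKT}.

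For ordinary $k$-means on the line, log-concavity gives uniqueness of the local optimum \cite{Kieffer}. For separated mixtures, spurious local minima exist \cite{QZC}. Landscapes of point clouds have also been studied for the maximum mean discrepancy \cite{LKS} and the sliced Wasserstein distance \cite{Sliced}. The idea that sampling noise alone can exploit negative curvature appears in \cite{DKLH}, where a correlation between noise and curvature is assumed. Here the corresponding property is proved.

We use McCann's displacement convexity \cite{McCann}, and the slicing theorem of Klartag and Lehec \cite{KL}, which builds on work of Guan \cite{Guan}. Spreading a measure over the optimal cells is an instance of the cellwise approximation and coupling of Hamm and Khurana \cite[Section 4]{HK}. Our subdivided plans are time-discrete versions of the flows in the Benamou--Brenier formulation \cite{BB}.

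\subsection{Outline}

Section \ref{SEC:Background} collects the results that we quote. Section \ref{SEC:LogConcave} proves two estimates for log-concave measures, and Section \ref{SEC:Moving} bounds the effect of moving one point. The main theorems, lower bounds and examples are in Section \ref{SEC:Main}.

\section{Background}\label{SEC:Background}

\subsection{Notation}

We identify a density with its measure, and inequalities between measures hold on all Borel sets. The cloud obtained from $Y$ by adding $v\in\R^d$ to $y_i$ is written $Y+v^{(i)}$.

\begin{definition}
Let $\beta\geq1$. A probability density $\rho$ on $\R^d$ is \emph{$\beta$-log-concave} if $g\leq\rho\leq\beta g$ almost everywhere for some log-concave function $g$.
\end{definition}

From now on, $\rho$ is $\beta$-log-concave and $g$ is such a function. In particular, $\rho$ has moments of all orders.

\subsection{Optimal Transport}

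It costs nothing to allow unequal weights. Fix $a_1,\dots,a_M\in(0,\beta/N]$ with sum $1$, and put
\[
F(Y):=\W_2^2\Big(\rho,\sum_{i=1}^Ma_i\delta_{y_i}\Big).
\]
By \emph{equal weights} we mean $M=N$ and $a_i=1/N$. The benchmark $\OPT$ always refers to equal weights.

By semi-discrete duality \cite{AHA}, there are numbers $w_i$ and a Borel partition $P_1,\dots,P_M$ of $\R^d$ such that $\rho(P_i)=a_i$ and
\begin{equation}\label{EQN:Dual}
\ip{x}{y_i}-w_i\geq\ip{x}{y_j}-w_j\qquad\text{for all }x\in P_i\text{ and all }j.
\end{equation}
Each $P_i$ is a convex polyhedron up to a null set. If several points coincide, we divide their common cell, in order of index, by hyperplanes orthogonal to the first axis. The map $T$ that equals $y_i$ on $P_i$ is optimal, so $F(Y)=\int|x-T(x)|^2\dd\rho$. We write
\[
\mu_i:=\rho(\,\cdot\mid P_i),\qquad b_i:=\int x\dd\mu_i,\qquad D:=\sum_ia_i|b_i-y_i|^2.
\]

A \emph{plan} is a finite nonnegative measure $\pi$ on $\R^d\times\R^d$ with finite second moments. Let $\pi_t$ be its image under $(x,z)\mapsto x_t:=(1-t)x+tz$, so that its marginals are $\pi_0$ and $\pi_1$. A plan is \emph{optimal} if it minimizes $\int|x-z|^2\dd\pi$ given its marginals.

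For a probability measure $\nu$, let $\mathrm{Ent}(\nu\mid g):=\int\log(\mathrm{d}\nu/\mathrm{d}g)\dd\nu$, with value $+\infty$ unless $\nu\ll g$. Displacement convexity states that $t\mapsto\mathrm{Ent}(\pi_t\mid g)$ is convex for every optimal plan $\pi$ of mass one; see \cite{McCann} and \cite[Theorem 9.4.10]{AGS}. We use the following standard consequence.

\begin{lemma}\label{LEM:Interpolation}
If $\pi$ is an optimal plan with $\pi_0\leq r_0\rho$ and $\pi_1\leq r_1\rho$, then $\pi_t\leq\beta r_0^{1-t}r_1^t\rho$ for all $t\in[0,1]$.
\end{lemma}

\begin{proof}
Let $E$ be a Borel set with $q:=\pi_t(E)>0$. The normalized restriction $\widetilde\pi$ of $\pi$ to $\{x_t\in E\}$ is optimal. Its marginals are at most $\beta r_0g/q$ and $\beta r_1g/q$. By Jensen's inequality and displacement convexity,
\[
\log\frac1{g(E)}\leq\mathrm{Ent}(\widetilde\pi_t\mid g)\leq\log\frac{\beta r_0^{1-t}r_1^t}{q}.
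\]
Since $g(E)\leq\rho(E)$, the claim follows.
\end{proof}

\subsection{Log-concave measures}

Log-concavity is preserved by restriction to convex sets and by linear images. We need the slicing theorem in the following form. It combines \cite[(5) and (6)]{KL} with the bound $\|f\|_\infty\leq e^rf(\text{mean})$ of \cite{Fradelizi}.

\begin{theorem}[Klartag--Lehec]\label{THM:Slicing}
There is a universal $C_0\geq1$ such that every log-concave probability density $f$ on $\R^r$ with covariance $\Sigma$ satisfies $\|f\|_\infty\leq C_0^r(\det\Sigma)^{-1/2}$.
\end{theorem}

Let $\lambda_1\geq\dots\geq\lambda_d>0$ be the eigenvalues of the covariance $\Sigma$ of a log-concave density on $\R^d$. Its \emph{radius} is $R:=\sqrt{\tr\Sigma}$. Its \emph{effective dimension} is the least integer $k$ with $\lambda_1+\dots+\lambda_k\geq R^2/2$. Then
\begin{equation}\label{EQN:Spectrum}
\lambda_1\geq\frac{R^2}{2k},\qquad\lambda_k\leq\frac{R^2}k,\qquad\sum_{j\geq k}\lambda_j>\frac{R^2}2,\qquad\tr\Sigma^2\geq\frac{R^4}{4k}.
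\end{equation}

\section{Two estimates for log-concave measures}\label{SEC:LogConcave}

In this section $\mu^\circ$ is a log-concave probability density with covariance $\Sigma$, radius $R$ and effective dimension $k$. We use coordinates in which $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, and set $c_0:=(2e)^{-8}/(20C_0)$.

\subsection{Small balls}

The link between slicing and small-ball probabilities is well known \cite{Paouris,Bizeul}. We derive the anisotropic form that we need.

\begin{lemma}\label{LEM:SmallBall}
Let $X\sim\mu^\circ$, $z\in\R^d$ and $\tau\in(0,1]$. Then
\[
\Prob\big(|X-z|\leq c_0\tau^8R\big)\leq\tau e^{-k}\qquad\text{and}\qquad\E|\Sigma^{1/2}(X-z)|\geq\frac{c_0R^2}{4\sqrt k}.
\]
\end{lemma}

\begin{proof}
Put $\eps=c_0\tau^8$, and $\ell_l=2^{-l}R/\sqrt k$ for $l\geq0$. By \eqref{EQN:Spectrum}, the blocks
\[
J_l:=\{j\geq k:\ell_l^2/4<\lambda_j\leq\ell_l^2\}
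\]
partition $\{k,\dots,d\}$. Let $r_l=|J_l|$, and call $J_l$ large if $r_l\geq2^lk/8$. The eigenvalues in the other blocks sum to at most $\sum_l2^{-l}R^2/8=R^2/4$. Hence $\sum_{\text{large}}r_l\ell_l^2>R^2/4$.

If $|X-z|\leq\eps R$, it follows that $|X_{J_l}-z_{J_l}|\leq2\eps\ell_l\sqrt{r_l}$ for some large block. A ball of this radius in $\R^{r_l}$ has volume at most $(10\eps\ell_l)^{r_l}$. By Theorem \ref{THM:Slicing}, the density of $X_{J_l}$ is at most $(2C_0/\ell_l)^{r_l}$. The event for a large block $J_l$ therefore has probability at most
\[
(20C_0\eps)^{r_l}=(\tau/(2e))^{8r_l}\leq q^{2^l},\qquad q:=(\tau/(2e))^k.
\]
Summing over $l$ gives at most $2q\leq\tau e^{-k}$.

Now apply this with $\tau=1$ to $\Sigma^{1/2}X$, whose covariance is $\Sigma^2$. With probability at least $1/2$ we have $|\Sigma^{1/2}(X-z)|>c_0\sqrt{\tr\Sigma^2}$. The second claim follows from \eqref{EQN:Spectrum}.
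\end{proof}

\subsection{Sets correlated with a sample}

For large steps we need a set that lies far out in the direction of a random sample and whose measure is not too small. The construction transports Gaussian noise by the triangular map of \cite{Rosenblatt}. The entropy comparison along that map is familiar from transport proofs of the entropy power inequality \cite{Rioul}.

\begin{lemma}\label{LEM:Correlated}
Let $\nu\leq B\mu^\circ$ be a probability measure with bounded support and mean $m$, and let $0<\theta\leq1/2$. Write $m_A$ for the mean of $\nu(\,\cdot\mid A)$. There are a random vector $X\sim\nu$ and a random Borel set $A$ with $\nu(A)>0$ such that
\begin{enumerate}[(i)]
\item $\displaystyle\E\ip{X-y}{m_A-m}\geq\frac{\theta R^2}{36B^2C_0^2}$ for every $y\in\R^d$,
\item $\Prob(\nu(A)<p)\leq2\sqrt p\,e^{\theta^2k}$ for every $p>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X\sim\nu$, and let $\phi$ and $\Phi$ be the standard normal density and distribution function. Let $p_j$ and $\Psi_j$ be the conditional density and distribution function of $X_j$ given $X_1,\dots,X_{j-1}$. Then $Z_j:=\Phi^{-1}(\Psi_j(X_j))$, $j\leq k$, defines a standard Gaussian vector $Z=Z(X)$ in $\R^k$.

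We first show that $X$ and $Z$ are well correlated. Conditionally on $X_1,\dots,X_{j-1}$, the variable $Z_j$ is centered, and $Z_j\one_{\{X_j>x\}}$ has mean $\phi(\Phi^{-1}(\Psi_j(x)))$. Integrating in $x$ and then using Jensen's inequality,
\[
\E X_jZ_j=\E\int_\R\phi\big(\Phi^{-1}(\Psi_j(x))\big)\dd x\geq\E\frac{\phi(Z_j)}{p_j(X_j)}\geq\frac{\exp(-\E\log p_j(X_j))}{\sqrt{2\pi e}}.
\]
The product $p_1\cdots p_r$ is the density of $(X_1,\dots,X_r)$. By Theorem \ref{THM:Slicing} it is at most $BC_0^r(\lambda_1\cdots\lambda_r)^{-1/2}$. It also has bounded support, so the logarithms above are integrable.

Set $u_j:=(\E X_jZ_j)^2/\lambda_j$ and $c_*:=(2\pi eB^2C_0^2)^{-1}$. Since $B\geq1$, we get $u_1\cdots u_r\geq c_*^r$, and hence $u_1+\dots+u_r\geq c_*r$, for every $r\leq k$. As the $\lambda_j$ decrease, summation by parts gives
\begin{equation}\label{EQN:Correlation}
\sum_{j\leq k}(\E X_jZ_j)^2=\sum_{j\leq k}\lambda_ju_j\geq c_*\sum_{j\leq k}\lambda_j\geq\frac{R^2}{36B^2C_0^2}.
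\end{equation}

Let $\mathcal M(z,\cdot)$ be the density of $\mathcal N(\theta z,(1-\theta^2)I_k)$ with respect to $\mathcal N(0,I_k)$. In the orthonormal Hermite basis, Mehler's formula reads $\mathcal M(z,z')=\sum_{\mathbf n}\theta^{|\mathbf n|}H_{\mathbf n}(z)H_{\mathbf n}(z')$. Given $X$, draw $X'$ with density $f_X(x'):=\mathcal M(Z(X),Z(x'))$ with respect to $\nu$. Then $X'\sim\nu$, and
\begin{equation}\label{EQN:Mehler}
\E\ip{X-m}{X'-m}=\sum_{\mathbf n}\theta^{|\mathbf n|}\big|\E[(X-m)H_{\mathbf n}(Z)]\big|^2\geq\theta\sum_{j\leq k}(\E X_jZ_j)^2.
\end{equation}
Moreover, $\chi_X:=\int f_X^2\dd\nu$ satisfies $\E\chi_X=(1-\theta^2)^{-k}\leq e^{2\theta^2k}$.

Finally, given $X$, draw a level $U>0$ with density $u\mapsto\nu(f_X>u)$, and put $A:=\{f_X>U\}$. Averaging $\nu(\,\cdot\mid A)$ over $U$ gives $f_X\nu$. Thus $\E[m_A\mid X]=\E[X'\mid X]$ and $\E m_A=m$, so (i) follows from \eqref{EQN:Correlation} and \eqref{EQN:Mehler}. By Markov's inequality,
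\[
\Prob(\nu(A)<p\mid X)\leq\int_0^\infty\min\{p,\chi_X/u^2\}\dd u=2\sqrt{p\chi_X}.
\]
Taking expectations and applying Jensen's inequality proves (ii).
\end{proof}

\section{Moving one point}\label{SEC:Moving}

Fix a cloud $Y$. Define the \emph{saving} $\Gamma_i(v)$ by
\begin{equation}\label{EQN:Saving}
F(Y+v^{(i)})=F(Y)+a_i\big(2|v|^2-2\ip{v}{b_i-y_i}-\Gamma_i(v)\big).
\end{equation}
We will show that the saving is large whenever $P_i$ is much larger than the optimal cells it meets.

\subsection{Exchanging mass between cells}

For a plan $\gamma$, let
\[
\cost(\gamma):=\int\Big(2\ip{T(z)-T(x)}{z-x}+|z-x|^2\Big)\dd\gamma(x,z).
\]

\begin{lemma}\label{LEM:Exchange}
Let $\gamma$ be a plan such that $\gamma_1\leq\rho$ and $\gamma_0-\gamma_1$ is concentrated on $P_i$. Then, for every $v\in\R^d$,
\[
a_i\Gamma_i(v)\geq2\int\ip vx\dd(\gamma_0-\gamma_1)(x)-\cost(\gamma).
\]
In particular, $\Gamma_i\geq0$.
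\end{lemma}

\begin{proof}
The two marginals have the same total mass, so $\gamma_0(P_j)=\gamma_1(P_j)$ for every $j$. Let $T':=T+v\one_{P_i}$. Transport $\rho-\gamma_1$ by $T'$, and for $(x,z)\sim\gamma$ send $z$ to $T'(x)$. This couples $\rho$ with $T'_\#\rho$, and therefore
\[
F(Y+v^{(i)})\leq F(Y)+a_i\big(|v|^2-2\ip v{b_i-y_i}\big)+2\int\ip{z}{T'(z)-T'(x)}\dd\gamma.
\]
Here the integrals of $|T'(x)|^2$ and $|T'(z)|^2$ have cancelled.

When \eqref{EQN:Dual} is integrated against $\gamma$, the numbers $w_j$ cancel in the same way, leaving $\int\ip x{T(z)-T(x)}\dd\gamma\leq0$. Hence
\[
\int\ip z{T(z)-T(x)}\dd\gamma\leq\int\ip{z-x}{T(z)-T(x)}\dd\gamma.
\]
The part containing $v$ equals
\[
-2\int\ip vx\dd(\gamma_0-\gamma_1)-2\int\one_{P_i}(x)\ip v{z-x}\dd\gamma.
\]
Since $\gamma_0(P_i)=\gamma_1(P_i)\leq a_i$, its last term is at most $a_i|v|^2+\int|z-x|^2\dd\gamma$. Comparing with \eqref{EQN:Saving} proves the inequality, and $\gamma=0$ gives $\Gamma_i\geq0$.
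\end{proof}

For a plan $\pi$ and an integer $n\geq1$, let $\pi^{[n]}$ be the sum over $l=1,\dots,n$ of the images of $\pi$ under $(x,z)\mapsto(x_{(l-1)/n},x_{l/n})$. Every step along a segment equals $(z-x)/n$, so the increments of $T$ telescope. Thus
\begin{equation}\label{EQN:Subdivision}
(\pi^{[n]})_1=\sum_{l=1}^n\pi_{l/n},\qquad(\pi^{[n]})_0-(\pi^{[n]})_1=\pi_0-\pi_1,\qquad\cost(\pi^{[n]})=\frac{\cost(\pi)}n.
\end{equation}
Subdividing lowers the cost, but it uses more of the available mass $\rho$.

\subsection{Oversized cells}

We fix the constants
\begin{equation}\label{EQN:Constants}
\begin{gathered}
K:=\frac{768\,C_0\beta^4}{c_0},\qquad\kappa:=\frac1{(40K)^2},\qquad\eps:=c_0\Big(\frac{\kappa^2}{2\beta^2}\Big)^8,\qquad L:=4\sqrt\beta,\\
\Lambda:=\frac{16\beta}{\eps^2},\qquad\eta_0:=\frac1{4K}.
\end{gathered}
\end{equation}
Thus $\Lambda=C\beta^{289}$ and $\eta_0=c\beta^{-4}$ for universal $c,C>0$.

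Take an optimal equal-weight cloud $z_1,\dots,z_N$, with cells $Q_1,\dots,Q_N$ and transport map $S$. For $V\in\{S,T\}$ and $x\in Q_j$, put
\[
\err_V(x)^2:=|x-V(x)|^2+N\int_{Q_j}|z-V(z)|^2\dd\rho(z).
\]
Then $\int\err_S^2\dd\rho=2\,\OPT$ and $\int\err_T^2\dd\rho=2F(Y)$.

Let $\mu_i^\circ$ be the normalized restriction of $g$ to $P_i$. It is log-concave, and $\beta^{-1}\mu_i^\circ\leq\mu_i\leq\beta\mu_i^\circ$. Denote its covariance, radius and effective dimension by $\Sigma_i$, $R_i$ and $k_i$.

\begin{definition}
The cell $P_i$ is \emph{oversized} if $\mu_i(G_i)\geq1/2$, where
\[
G_i:=\{x\in P_i:\err_S(x)\leq\eps R_i\text{ and }\err_T(x)\leq LR_i\}.
\]
We write $\mathcal I$ for the set of indices of oversized cells.
\end{definition}

\begin{lemma}\label{LEM:Counting}
We have $\displaystyle\beta\sum_{i\in\mathcal I}a_iR_i^2\geq\frac34F(Y)-D-\frac\Lambda4\OPT$.
\end{lemma}

\begin{proof}
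Since $\mu_i\leq\beta\mu_i^\circ$, the variance of $\mu_i$ is at most $\beta R_i^2$. Hence $F(Y)\leq D+\beta\sum_ia_iR_i^2$. If $i\notin\mathcal I$, Markov's inequality gives
\[
R_i^2\leq2\int\big(\eps^{-2}\err_S^2+L^{-2}\err_T^2\big)\dd\mu_i.
\]
Summing, $\beta\sum_{i\notin\mathcal I}a_iR_i^2\leq\frac\Lambda4\OPT+\frac14F(Y)$.
\end{proof}

\subsection{The saving in an oversized cell}

For the rest of this section, fix $i\in\mathcal I$ and drop the index $i$. Let $\nu:=\mu(\,\cdot\mid G)$, and define $m$ and $m_A$ as in Lemma \ref{LEM:Correlated}. Note that
\begin{equation}\label{EQN:Nu}
\nu\leq2\mu\leq2\beta\mu^\circ,\qquad a\nu\leq2\rho,\qquad|x-y|\leq LR\text{ for }x\in G.
\end{equation}
Put $\delta:=\kappa e^{-k/2}$.

\begin{proposition}\label{PROP:Flow}
For every $v\in\R^d$, every $s\in(0,1]$ and every Borel set $A$ with $\nu(A)\geq\delta$,
\[
\Gamma(v)\geq\frac s{4\beta}\ip v{m_A-m}-400\,\kappa\,\frac{R^2}k\,s\log\Big(1+\frac s{\nu(A)}\Big).
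\]
\end{proposition}

\begin{proof}
Let $p:=\nu(A)$, $\alpha^+:=a\,\nu(\,\cdot\mid A)$ and $\alpha^-:=a\nu$. Spread these measures over the optimal cells by setting
\[
\bar\alpha^\pm:=\sum_{j=1}^NN\alpha^\pm(Q_j)\,\rho|_{Q_j}.
\]
All four measures have mass $a$. Let $\pi^1$, $\pi^2$ and $\pi^3$ be optimal plans for the three legs of
\[
\alpha^+\longrightarrow\bar\alpha^+\longrightarrow\bar\alpha^-\longrightarrow\alpha^-.
\]

\emph{Densities.} The set $G\cap Q_j$ lies within distance $\eps R$ of $z_j$. Using $Na\leq\beta$, \eqref{EQN:Nu}, and Lemma \ref{LEM:SmallBall} with $\tau=\kappa^2/(2\beta^2)$, we obtain
\[
N\alpha^\pm(Q_j)\leq\frac{2\beta^2}\delta\,\mu^\circ\big(|x-z_j|\leq\eps R\big)\leq\frac{\kappa^2e^{-k}}\delta=\delta.
\]
So $\bar\alpha^\pm\leq\delta\rho$, while $\alpha^+\leq2\rho/p$ and $\alpha^-\leq2\rho$. With $H:=\log(2/\delta)\geq k/2$, Lemma \ref{LEM:Interpolation} gives
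\begin{equation}\label{EQN:Densities}
\pi^1_t\leq\frac{2\beta}pe^{-tH}\rho,\qquad\pi^2_t\leq\beta\delta\rho,\qquad\pi^3_t\leq2\beta e^{-(1-t)H}\rho.
\end{equation}

\emph{Costs.} On each leg, let $\|\cdot\|$ be the $L^2$ norm for the plan divided by $a$. The cellwise coupling $\sum_jN\,\alpha^\pm|_{Q_j}\otimes\rho|_{Q_j}$ of $\alpha^\pm$ and $\bar\alpha^\pm$, as in \cite{HK}, has quadratic cost at most $2\int\err_S^2\dd\alpha^\pm\leq2a\eps^2R^2$. Hence $\|z-x\|\leq\sqrt2\,\eps R$ on the first and third legs. Since $G$ has diameter at most $2LR$, the triangle inequality for $\W_2$ gives $\|z-x\|\leq3LR$ on the second leg.

The integral of $|z-T(z)|^2$ against either $\alpha^\pm$ or $\bar\alpha^\pm$ is at most $\int\err_T^2\dd\alpha^\pm\leq aL^2R^2$. So $\|T(z)-T(x)\|\leq\|z-x\|+2LR\leq5LR$ on every leg. By Cauchy--Schwarz,
\begin{equation}\label{EQN:Costs}
\cost(\pi^1),\ \cost(\pi^3)\leq21\,aL\eps R^2,\qquad\cost(\pi^2)\leq39\,aL^2R^2.
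\end{equation}

\emph{Subdivision.} Let $h:=\log(1+s/p)$, so that $s/2\leq h\leq H$. Set
\[
n:=\lfloor H/h\rfloor\geq\frac k{4h},\qquad n':=\lfloor1/(s\delta)\rfloor\geq\frac1{2s\delta},
\]
and define
\[
\gamma:=\frac s{8\beta}\Big((\pi^1)^{[n]}+(\pi^2)^{[n']}+(\pi^3)^{[n]}\Big).
\]
We have $\sum_{l\geq1}e^{-lH/n}\leq(e^h-1)^{-1}=p/s$. By \eqref{EQN:Subdivision} and \eqref{EQN:Densities},
\[
\gamma_1\leq\frac s{8\beta}\Big(\frac{2\beta}s+\frac\beta s+2\beta\Big(1+\frac ps\Big)\Big)\rho\leq\rho,\qquad\gamma_0-\gamma_1=\frac s{8\beta}(\alpha^+-\alpha^-).
\]
Thus Lemma \ref{LEM:Exchange} applies to $\gamma$. Finally, use \eqref{EQN:Subdivision} and \eqref{EQN:Costs} together with $\eps\leq\kappa$, $\delta\leq\kappa/k$, $s\leq2h$ and $L\geq4$:
\[
\cost(\gamma)\leq\frac{saR^2}{8\beta}\Big(\frac{168L\eps h}k+78L^2s\delta\Big)\leq\frac{saR^2}{8\beta}\cdot\frac{198L^2\kappa h}k\leq400\,\kappa a\,\frac{R^2}k\,sh.
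\]
Inserting this in Lemma \ref{LEM:Exchange} and dividing by $a$ completes the proof.
\end{proof}

Taking $A$ to be a half-space gives the estimate used for small displacements.

\begin{corollary}\label{COR:Small}
For every $v\in\R^d$ and $s\in(0,1]$,
\[
\Gamma(v)\geq\frac{s\,|\Sigma^{1/2}v|}{32C_0\beta^2}-800\,\kappa s^2\frac{R^2}k.
\]
\end{corollary}

\begin{proof}
We may assume $v\neq0$. Let $X\sim\nu$, let $q$ be a median of $\xi:=\ip vX$, and put $A:=\{x:\ip vx>q\}$. By \eqref{EQN:Nu} and Theorem \ref{THM:Slicing} in dimension one, $\xi$ has density at most $2\beta C_0/|\Sigma^{1/2}v|$. Hence $\nu(A)=1/2$ and
\[
\ip v{m_A-m}=\E|\xi-q|\geq\frac{|\Sigma^{1/2}v|}{8\beta C_0}.
\]
Apply Proposition \ref{PROP:Flow}, with $\log(1+2s)\leq2s$.
\end{proof}

We can now estimate the saving along a stochastic gradient.

\begin{proposition}\label{PROP:Average}
For every $\eta\in(0,\eta_0]$, we have $\int\Gamma(\eta(x-y))\dd\mu(x)\geq4\beta\eta^2R^2$.
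\end{proposition}

\begin{proof}
Let $\theta:=K\eta\leq1/4$.

First suppose that $\theta^2k\leq1$. Apply Corollary \ref{COR:Small} with $s=\theta\sqrt k$. Since $\mu\geq\mu^\circ/\beta$, Lemma \ref{LEM:SmallBall} shows that the integral is at least
\[
\frac{c_0\,\eta\theta R^2}{128C_0\beta^3}-800\kappa\theta^2R^2=\Big(6\beta-\frac12\Big)\eta^2R^2.
\]

Now suppose that $\theta^2k>1$. Take $(X,A)$ from Lemma \ref{LEM:Correlated} with $B=2\beta$. Integrating the tail bound (ii) gives $\E\log(1/\nu(A))\leq2\theta^2k+4$, and so
\[
\E\log\big(1+1/\nu(A)\big)\leq7\theta^2k.
\]
The same tail bound and the inequality $e^{3k/8}\geq k$ give
\[
\Prob(\nu(A)<\delta)\leq2\sqrt\kappa\,e^{-3k/16}\leq2\sqrt{\kappa/k}\leq2\sqrt\kappa\,\theta.
\]
By \eqref{EQN:Nu}, $|\ip{X-y}{m_A-m}|\leq2L^2R^2=32\beta R^2$. Use Proposition \ref{PROP:Flow} with $s=1$ when $\nu(A)\geq\delta$, and $\Gamma\geq0$ otherwise. Together with (i), this yields
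\[
\E\,\Gamma(\eta(X-y))\geq\frac{\eta\theta R^2}{576C_0^2\beta^3}-16\sqrt\kappa\,\eta\theta R^2-2800\,\kappa\theta^2R^2.
\]
Since $\mu\geq\nu/2$ and $\Gamma\geq0$, the integral in the statement is at least half of this. By \eqref{EQN:Constants} and $C_0c_0\leq1/20$, that half equals
\[
\Big(\frac{2\beta}{3C_0c_0}-\frac15-\frac78\Big)\eta^2R^2\geq4\beta\eta^2R^2.\qedhere
\]
\end{proof}

\section{Approximation guarantees}\label{SEC:Main}

Recall that $\Lambda=C\beta^{289}$ and $\eta_0=c\beta^{-4}$ depend only on $\beta$.

\subsection{Stable clouds}

Call $Y$ \emph{stable} if
\[
\liminf_{t\downarrow0}\frac{F(Y+tv^{(i)})-F(Y)}{t^2}\geq0\qquad\text{for all }i\text{ and all }v\in\R^d.
\]
Every local minimizer is stable. So is every point at which $F$ is twice differentiable with zero gradient and positive semidefinite Hessian.

\begin{theorem}\label{THM:Stable}
Let $\rho$ be $\beta$-log-concave on $\R^d$, and let all weights be at most $\beta/N$. If $F(Y)>\Lambda\,\OPT$, there are an index $i$ and a unit vector $v$ such that
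\[
F(Y+tv^{(i)})\leq F(Y)-2a_it^2\qquad\text{for all sufficiently small }t>0.
\]
In particular, every stable cloud satisfies $F(Y)\leq\Lambda\,\OPT$.
\end{theorem}

\begin{proof}
If $b_i\neq y_i$ for some $i$, take $v$ in the direction of $b_i-y_i$, and use \eqref{EQN:Saving} with $\Gamma_i\geq0$.

Otherwise $D=0$, and Lemma \ref{LEM:Counting} provides an oversized cell $P_i$. Let $v$ be a leading unit eigenvector of $\Sigma_i$. By \eqref{EQN:Spectrum}, $|\Sigma_i^{1/2}v|\geq R_i/\sqrt{2k_i}$. For $0<t\leq R_i/(K\sqrt{k_i})$, Corollary \ref{COR:Small} with $s=Kt\sqrt{k_i}/R_i$ gives
\[
\Gamma_i(tv)\geq\Big(\frac K{32\sqrt2\,C_0\beta^2}-\frac12\Big)t^2\geq4t^2.
\]
The claim again follows from \eqref{EQN:Saving}.
\end{proof}

Allowing unequal weights gives a consequence for ordinary $k$-means. A local minimum can be much worse than the balanced optimum only if one of its clusters is too heavy.

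\begin{corollary}\label{COR:KMeans}
Let $\rho$ be $\beta$-log-concave, and let $Y$ be a local minimizer of $\mathcal K(Y):=\int\min_i|x-y_i|^2\dd\rho$ with distinct points. If all its Voronoi cells have mass at most $\beta/N$, then $\mathcal K(Y)\leq\Lambda\,\OPT$.
\end{corollary}

\begin{proof}
Define $F$ with the Voronoi masses of $Y$ as weights, omitting points of mass zero. Then $F\geq\mathcal K$ everywhere, with equality at $Y$. So $Y$ is a local minimizer of $F$, and Theorem \ref{THM:Stable} applies.
\end{proof}

\subsection{Convergence of stochastic gradient descent}

\begin{theorem}\label{THM:SGD}
Let $\rho$ be $\beta$-log-concave on $\R^d$, let the weights be equal, and let $0<\eta\leq\eta_0$. For every $Y\in(\R^d)^N$, the step \eqref{EQN:SGD} satisfies
\[
\E F(Y^+)\leq F(Y)-\frac{\eta^2}N\big(F(Y)-\Lambda\,\OPT\big).
\]
\end{theorem}

\begin{proof}
Each index $i$ is selected with probability $1/N$, and the sample then has law $\mu_i$. By \eqref{EQN:Saving},
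\[
N\big(\E F(Y^+)-F(Y)\big)=2\eta^2F(Y)-2\eta D-\sum_ia_i\int\Gamma_i(\eta(x-y_i))\dd\mu_i.
\]
All terms of the last sum are nonnegative. By Proposition \ref{PROP:Average} and Lemma \ref{LEM:Counting}, the sum is at least
\[
4\beta\eta^2\sum_{i\in\mathcal I}a_iR_i^2\geq\eta^2\big(3F(Y)-4D-\Lambda\,\OPT\big).
\]
Since $4\eta^2\leq2\eta$, the terms containing $D$ can be dropped.
\end{proof}

\begin{corollary}\label{COR:Rate}
Under the assumptions of Theorem \ref{THM:SGD}, let $(Y_t)$ be the iterates of \eqref{EQN:SGD} from any $Y_0$. Then
\[
\E F(Y_t)\leq e^{-\eta^2t/N}F(Y_0)+\Lambda\,\OPT
\]
and
\[
\Prob\Big(\min_{u\leq t}F(Y_u)>2\Lambda\,\OPT\Big)\leq e^{-\eta^2t/(2N)}\frac{F(Y_0)}{2\Lambda\,\OPT}.
\]
Both bounds remain valid if updates that do not increase $F$, such as Lloyd steps, are inserted between the stochastic steps.
\end{corollary}

\begin{proof}
The first bound follows by iterating Theorem \ref{THM:SGD}. Let $\mathcal B_t$ be the event in the second. On $\mathcal B_t$, the conditional mean of $F(Y_{t+1})$ is at most $(1-\eta^2/(2N))F(Y_t)$. Since $\mathcal B_{t+1}\subset\mathcal B_t$, induction gives
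\[
\E[F(Y_t)\one_{\mathcal B_t}]\leq e^{-\eta^2t/(2N)}F(Y_0).
\]
Markov's inequality finishes the proof. Inserted updates preserve both recursions.
\end{proof}

\subsection{Lower bounds}

\begin{remark}\label{REM:Steps}
For $N\geq2$, the order $N\log F(Y_0)$ of the number of steps cannot be improved as $F(Y_0)\to\infty$. Let $\rho$ have mean $b$ and total variance $\sigma^2$, and start all points at $y$, so that $F(Y_0)=|y-b|^2+\sigma^2$. A given point is still at $y$ after $t$ steps with probability at least $(1-1/N)^t$. Every cloud satisfies $\frac1N\sum_i|y_i-b|^2\leq2F(Y)+2\sigma^2$. Hence, for any step size,
\[
\E F(Y_t)\geq\tfrac12(1-1/N)^t\big(F(Y_0)-\sigma^2\big)-\sigma^2.
\]
\end{remark}

Some assumption on $\rho$ is needed, even in the plane.

\begin{proposition}\label{PROP:Comb}
Let $N\geq4$ be a perfect square and $\beta=100N^2$. There is a $\beta$-log-concave density on $[0,1]^2$ for which the equal-weight loss has a strict local minimizer with $F(Y)\geq\frac{\sqrt\beta}{60}\,\OPT$.
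\end{proposition}

The construction is in Appendix \ref{APP:Comb}.

\subsection{Examples}

\subsubsection{Bounded densities on convex bodies}
If $0<\rho_{\min}\leq\rho\leq\rho_{\max}$ on a convex body and $\rho=0$ elsewhere, we may take $\beta=\rho_{\max}/\rho_{\min}$. The guarantees depend on neither the dimension nor the shape of the body, and $\rho$ may be discontinuous.

\subsubsection{Gaussian mixtures}
Let $\rho=\sum_lq_l\,\mathcal N(m_l,\Sigma)$ be a finite mixture whose means lie in a ball of radius $r$ for the norm $\|x\|=|\Sigma^{-1/2}x|$. Let $\Delta(x)$ be the distance, in this norm, from $x$ to the convex hull of the means. Writing the nearest point of the hull as $\sum_lt_lm_l$, we get
\[
\Delta(x)^2\leq\min_l\|x-m_l\|^2\leq\sum_lt_l\|x-m_l\|^2\leq\Delta(x)^2+r^2.
\]
Since $e^{-\Delta^2/2}$ is log-concave, all our results apply with $\beta=e^{r^2/2}/\min_lq_l$, in any dimension.

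\section{Conclusion}

We have shown the following about fitting a point cloud in the Wasserstein-2 distance.

\begin{enumerate}
\item \textbf{Local minima (Theorem \ref{THM:Stable}).} For log-concave targets, every stable cloud is optimal up to a universal factor.
\item \textbf{Stochastic gradient descent (Theorem \ref{THM:SGD} and Corollary \ref{COR:Rate}).} For every step size below a universal threshold, SGD satisfies a Polyak--\L{}ojasiewicz inequality with error term of order $\OPT$. Its rate does not depend on the dimension or the target.
\item \textbf{Perturbations (Proposition \ref{PROP:Comb}).} For $\beta$-log-concave targets, the worst ratio at a local minimum grows polynomially in $\beta$.
\end{enumerate}

Our constants and the exponent of $\beta$ are large, and we have not optimized them. The step counts assume the exact optimal cells at each iteration and do not include the cost of computing them. We prove no rate for deterministic Lloyd iterations, and we do not know whether the mass condition in Corollary \ref{COR:KMeans} can be removed for log-concave targets.

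\begin{thebibliography}{99}

\bibitem{AKT} M.~Ajtai, J.~Koml\'os and G.~Tusn\'ady. On optimal matchings. \emph{Combinatorica} 4, 1984.

\bibitem{AGS} L.~Ambrosio, N.~Gigli and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Second edition, Birkh\"auser, 2008.

\bibitem{ARV} Y.~M.~Asano, C.~Rupprecht and A.~Vedaldi. Self-labelling via simultaneous clustering and representation learning. \emph{ICLR}, 2020.

\bibitem{AHA} F.~Aurenhammer, F.~Hoffmann and B.~Aronov. Minkowski-type theorems and least-squares clustering. \emph{Algorithmica} 20, 1998.

\bibitem{BB} J.-D.~Benamou and Y.~Brenier. A computational fluid mechanics solution to the Monge--Kantorovich mass transfer problem. \emph{Numer. Math.} 84, 2000.

\bibitem{Bizeul} P.~Bizeul. The slicing problem via small ball estimates. Preprint, 2025.

\bibitem{DKLH} H.~Daneshmand, J.~Kohler, A.~Lucchi and T.~Hofmann. Escaping saddles with stochastic gradients. \emph{ICML}, 2018.

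\bibitem{FG} N.~Fournier and A.~Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields} 162, 2015.

\bibitem{Fradelizi} M.~Fradelizi. Sections of convex bodies through their centroid. \emph{Arch. Math.} 69, 1997.

\bibitem{Sliced} \emph{Gradient descent convergence and second-order analysis of the sliced-Wasserstein distance}. arXiv:2612.14031, 2026.

\bibitem{Guan} Q.~Guan. A note on Bourgain's slicing problem. Preprint, 2024.

\bibitem{HK} K.~Hamm and V.~Khurana. Structured approximations of measures. arXiv:2310.09149.

\bibitem{Kieffer} J.~C.~Kieffer. Uniqueness of locally optimal quantizer for log-concave density and convex error weighting function. \emph{IEEE Trans. Inform. Theory} 29, 1983.

\bibitem{KL} B.~Klartag and J.~Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. \emph{Geom. Funct. Anal.} 35, 2025. arXiv:2412.15044.

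\bibitem{LKS} T.~J.~Logarajah, J.~Knoblauch and L.~Sharrock. On the optimisation landscape of overparameterised weighted MMD. arXiv:2610.19861, 2026.

\bibitem{MacQueen} J.~MacQueen. Some methods for classification and analysis of multivariate observations. \emph{Proc. Fifth Berkeley Symposium}, 1967.

\bibitem{McCann} R.~J.~McCann. A convexity principle for interacting gases. \emph{Adv. Math.} 128, 1997.

\bibitem{MSS} Q.~M\'erigot, F.~Santambrogio and C.~Sarrazin. Non-asymptotic convergence bounds for Wasserstein approximation using point clouds. \emph{NeurIPS}, 2021. arXiv:2106.07911.

\bibitem{Paouris} G.~Paouris. Small ball probability estimates for log-concave measures. \emph{Trans. Amer. Math. Soc.} 364, 2012.

\bibitem{PCP} L.~Portales, E.~Cazelles and E.~Pauwels. On the sequential convergence of Lloyd's algorithms. arXiv:2405.20744.

\bibitem{QZC} W.~Qian, Y.~Zhang and Y.~Chen. Structures of spurious local minima in $k$-means. \emph{IEEE Trans. Inform. Theory} 68, 2022.

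\bibitem{Rioul} O.~Rioul. Yet another proof of the entropy power inequality. \emph{IEEE Trans. Inform. Theory} 63, 2017.

\bibitem{Rosenblatt} M.~Rosenblatt. Remarks on a multivariate transformation. \emph{Ann. Math. Statist.} 23, 1952.

\end{thebibliography}

\appendix

\section{Proof of Proposition \ref{PROP:Comb}}\label{APP:Comb}

We start from the bad critical point in \cite[Remark 2]{MSS} and lower the density along the cell boundaries. Let $P_i=[\frac{i-1}N,\frac iN]\times[0,1]$, and let $y_i$ be its center. Let $\rho$ equal $2\beta/(1+\beta)$ on the central vertical strip of width $1/(2N)$ in each $P_i$, and $2/(1+\beta)$ on the rest of the square. Then $\rho$ is $\beta$-log-concave.

The sets $P_i$ are the Voronoi cells of $Y$, and they have mass $1/N$ and barycenter $y_i$. Thus $F(Y)=\mathcal K(Y)\geq1/12$, with $\mathcal K$ as in Corollary \ref{COR:KMeans}. The squares of the $\sqrt N\times\sqrt N$ grid also have mass $1/N$, so $\OPT\leq1/(2N)$. The ratio is therefore at least $N/6=\sqrt\beta/60$.

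It remains to check local minimality. Let $v=(v_1,\dots,v_N)$ be small. Assigning $P_i$ to $y_i+v_i$ costs $F(Y)+|v|^2/N$. A point of $P_i$ can be closer to $y_j+v_j$ only if $j=i\pm1$. On the square,
\[
\Big||x-y_i-v_i|^2-|x-y_{i+1}-v_{i+1}|^2-\frac2N\Big(x_1-\frac iN\Big)\Big|\leq\xi_i:=3(|v_i|+|v_{i+1}|).
\]
Reassignment between $i$ and $i+1$ therefore helps only where $|x_1-i/N|\leq N\xi_i/2$, and it saves at most $\xi_i$ per unit mass. For small $v$, the density in that region is at most $2/\beta$. The total saving is at most $\sum_i2N\xi_i^2/\beta\leq72N|v|^2/\beta$. Consequently,
\[
F(Y+v)\geq\mathcal K(Y+v)\geq F(Y)+\Big(\frac1N-\frac{72N}\beta\Big)|v|^2=F(Y)+\frac{7|v|^2}{25N},
\]
and $Y$ is a strict local minimizer. \hfill\qedsymbol

\end{document}
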